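# Pairwise Obedience and the Equilibrium Outcomes of Persuasion with Verifiable Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the equilibrium outcomes, including the randomized ones, of the disclosure game of Titova and Zhang (2025). In this game a sender may report any set of states that contains the true one, and he has a strict, state-independent ranking of the receiver's $K$ actions. The characterization replaces obedience with a stronger linear condition, pairwise obedience. With an atomless prior, incentive compatibility and pairwise obedience are necessary and sufficient up to null sets. With finitely many states one further condition is needed, but it concerns at most $K+\lceil 2\log_2K\rceil$ states, and this threshold is optimal up to an additive constant. Recognizing the equilibrium outcomes of finite games takes polynomial time for fixed $K$ and is $\exists\mathbb R$-complete in general. We also obtain the exact value of commitment for atomless priors, and we correct the characterization for the game with a stochastic message mapping.

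## 1. Introduction

A manufacturer who submits test results to a regulator can leave facts out but cannot invent them. So can a borrower who opens his books to a lender. In such cases the listener often has only a few responses, such as rejecting an application, accepting it with conditions, or accepting it outright.

Titova and Zhang (2025; TZ henceforth) model these situations as follows. A sender learns the state and names a set of states containing it. A receiver then picks one of $K$ actions, which the sender ranks strictly and in the same way in all states. An outcome assigns a lottery over actions to each state. TZ's Theorem 1 shows that equilibrium outcomes are incentive-compatible (IC) for the sender and obedient for the receiver, and gives the converse for deterministic outcomes. As TZ point out, it does not determine which nondeterministic outcomes arise in equilibrium. These outcomes matter: in Example 1, one of them pays the sender an arbitrarily large multiple of his best deterministic equilibrium payoff.

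Our main result, Theorem 1, covers all outcomes. Group the states into *levels* according to the sender's payoff. Every message sent at level $w$ must induce a lottery worth exactly $w$ to him, and every such lottery is a mixture of lotteries worth $w$ that use at most two actions. An outcome is *pairwise obedient* if it can be generated by recommending these simple lotteries in a way the receiver will follow.

When the prior is atomless, IC and pairwise obedience characterize equilibrium outcomes up to null sets. When the state space is finite, the sender may run out of messages, because each set of states can carry only one meaning. We show that this obstruction is confined to his best-paid states, at most $K+\lceil2\log_2K\rceil$ of them, however many states there are.

Theorem 2 shows that this exception is unavoidable. The threshold is optimal up to an additive constant. Moreover, recognizing equilibrium outcomes is NP-hard, and in fact complete for the existential theory of the reals ($\exists\mathbb R$), although it takes polynomial time for each fixed $K$.

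We then turn to commitment. TZ's Theorem 2 tests whether a given commitment outcome is an equilibrium outcome. For atomless priors, Theorem 3 finds all of the sender's equilibrium payoffs from one linear program, and so measures his loss when he cannot reach the commitment payoff. Proposition 1 gives an approximate version for finite state spaces, provided that every action above the lowest is the receiver's lowest best reply in some state. Finally, Theorem 4 characterizes the outcomes of TZ's game with a stochastic message mapping. Example 3 shows that the characterization stated in their Theorem 3 needs this correction.

### Related Literature

The game descends from Grossman (1981), Milgrom (1981), and Milgrom and Roberts (1986). We take from TZ the model, the skeptical off-path beliefs, and the use of purification.

For finite games, the closest work is Gieczewski and Titova (2026; GT henceforth). Their Proposition 1 describes equilibrium strategies under any message mapping as ordered partitions into coalitions, each with its own strategy and a common payoff. Our Lemma 2 is the counterpart of that proposition for outcomes, and we claim no novelty for it. It leaves a nonlinear problem to be solved at every level. Our contribution is to replace that problem by linear inequalities outside a sharply bounded set of states, and to treat a continuum of states. Earlier, Forges and Koessler (2008) described equilibrium payoffs geometrically for finitely many types and a sufficiently large message space. Whitmeyer and Zhang (2026) study the outcomes attainable when a mediator garbles the evidence.

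Shishkin, Titova, and Zhang (2026) assume that the state is one-dimensional and that the receiver's action increases in the posterior mean. They show that the sender's equilibrium payoffs form an interval and are attained by laminar partitions. Their receiver mixes only between adjacent actions. Theorem 3 extends the interval result, though not the laminar structure, to arbitrary receiver preferences. Ali, Kleiner, and Zhang (2024) compare disclosure with information design when full revelation never tempts the sender.

Within a level, the sender's indifference condition is that of cheap talk with transparent motives (Chakraborty and Harbaugh, 2010; Lipnowski and Ravid, 2020). Two of our tools are classical: decomposing a lottery into two-point lotteries with the same mean, and rounding a vertex of a linear program.

## 2. Model

There is a sender (S, he) and a receiver (R, she). The state space $\Theta$ is either *finite* or *rich*. Rich means that $\Theta$ is a compact convex subset of a Euclidean space and the prior is atomless. In both cases the prior $\mu_0$ has full support. Let $M$ be the family of nonempty Borel subsets of $\Theta$.

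1. S learns $\theta\in\Theta$.
2. S sends a message $m\in M$ with $\theta\in m$.
3. R sees $m$ and chooses $j\in J=\{1,\dots,K\}$, where $K\ge2$.
4. S receives $v(j)$ and R receives $u(j,\theta)$. Here $v$ is strictly increasing, and $u$ is bounded and Borel.

For a nonzero finite measure $x$ on $\Theta$, put $u(j,x)=\int u(j,\theta)\,dx(\theta)$, and let $BR(x)$ be the set of actions maximizing it. Let $a(\theta)$ be R's lowest best reply when she knows $\theta$, and put $\underline v(\theta)=v(a(\theta))$. The *value* of a lottery $\lambda\in\Delta J$ is $\sum_j\lambda(j)v(j)$.

**Definition 1.** An *equilibrium* consists of finitely supported message lotteries $\sigma(\cdot\mid\theta)$, action lotteries $\tau(\cdot\mid m)$, and beliefs $q(\cdot\mid m)$ such that:

- (i) every message sent in state $\theta$ maximizes the value of $\tau(\cdot\mid m)$ over the messages $m\ni\theta$;
- (ii) $\tau(\cdot\mid m)$ is supported on $BR(q(\cdot\mid m))$ for every $m$;
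- (iii) $q$ is a regular conditional distribution of the state given the message;
- (iv) $q(m\mid m)=1$ for every $m$.

In the rich case, (iii) refers to a $\sigma$-algebra on $M$ for which $\sigma$, $\tau$, and $q$ are Markov kernels. TZ do not fix one. Our necessity proof holds for any choice, and our sufficiency proof supplies one that separates all messages.

An *outcome* is a Borel map $\alpha:\Theta\to\Delta J$. It is an *equilibrium outcome* if $\alpha(j\mid\theta)=\sum_m\sigma(m\mid\theta)\tau(j\mid m)$ for some equilibrium. It is *deterministic* if every $\alpha(\cdot\mid\theta)$ is degenerate. Let $v_\alpha(\theta)$ be the value of $\alpha(\cdot\mid\theta)$, and put $V_\alpha=\int v_\alpha\,d\mu_0$.

As in TZ, $\alpha$ is *IC* if $v_\alpha\ge\underline v$ in every state. It is *obedient* if

$$O_{jj'}(\alpha):=\int\big(u(j,\theta)-u(j',\theta)\big)\,\alpha(j\mid\theta)\,d\mu_0(\theta)\ge0\qquad\text{for all }j,j'\in J.$$

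## 3. Equilibrium Analysis

### 3.1. The Characterization

Let $P$ be the family of subsets of $J$ with one or two elements. For $w\in[v(1),v(K)]$, let $P(w)$ consist of the pairs $\{i,j\}$ with $v(i)<w<v(j)$, together with $\{k\}$ if $v(k)=w$. For $p\in P(w)$, let $\ell_p^w$ be the unique lottery with support $p$ and value $w$.

**Lemma 1.** *There are Borel functions $c_p:\Delta J\to[0,1]$, $p\in P$, that sum to one and have the following property. If $\lambda$ has value $w$, then $c_p(\lambda)>0$ only when $p\in P(w)$ and $p\subseteq\operatorname{supp}\lambda$, and $\lambda=\sum_{p\in P(w)}c_p(\lambda)\ell_p^w$.*

*Proof.* Because $\lambda$ has value $w$,

$$s:=\sum_{j:\,v(j)>w}\lambda(j)(v(j)-w)=\sum_{i:\,v(i)<w}\lambda(i)(w-v(i)).$$

Set $c_{\{k\}}(\lambda)=\lambda(k)$ if $v(k)=w$. If $s>0$, set $c_{\{i,j\}}(\lambda)=\lambda(i)\lambda(j)(v(j)-v(i))/s$ whenever $v(i)<w<v(j)$. All other coefficients are zero.

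Since $\ell^w_{\{i,j\}}(i)=(v(j)-w)/(v(j)-v(i))$, the total weight on an action $i$ with $v(i)<w$ is $\lambda(i)$. The case of actions above $w$ is symmetric. Summing over actions shows that the coefficients add up to one. ∎

**Definition 2.** An outcome $\alpha$ is *pairwise obedient* if there is a Borel map $\beta:\Theta\to\Delta P$, with $\beta(\cdot\mid\theta)$ supported on $P(v_\alpha(\theta))$, such that

$$\alpha(\cdot\mid\theta)=\sum_p\beta(p\mid\theta)\,\ell_p^{v_\alpha(\theta)}\qquad\text{for all }\theta, \tag{1}$$

and, for all Borel sets $B\subseteq\mathbb R$, all $p\in P$, $j\in p$, and $j'\in J$,

$$\int_{\{v_\alpha\in B\}}\big(u(j,\theta)-u(j',\theta)\big)\,\beta(p\mid\theta)\,d\mu_0(\theta)\ge0. \tag{2}$$

In other words, R is told S's payoff and a set of at most two actions, and she must find each action in the set optimal.

Given $\alpha$, these conditions are linear in $\beta$. For finite $\Theta$ it is enough to take singletons $B$, so they form a finite linear system. Inequality (2) remains true when the indicator of $\{v_\alpha\in B\}$ is replaced by any bounded nonnegative Borel function of $v_\alpha$. Together with (1), this shows that pairwise obedience implies obedience. For deterministic outcomes the two notions coincide.

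A *level* of $\alpha$ is a number in the range of $v_\alpha$. Write $L_w=\{v_\alpha=w\}$ and $L_{\ge w}=\{v_\alpha\ge w\}$. The next definition is needed only for finite games.

**Definition 3.** Let $\Theta$ be finite. A *splitting* of level $w$ is a finite family $(x_t,\lambda_t)$, in which $x_t\in\mathbb R_+^{L_w}$ is nonzero and $\lambda_t$ is a lottery of value $w$ supported on $BR(x_t)$, such that

$$\mu_0(\theta)\alpha(j\mid\theta)=\sum_tx_t(\theta)\lambda_t(j)\qquad\text{for all }\theta\in L_w,\ j\in J. \tag{3}$$

The level is *expressible* if some splitting can be assigned distinct messages $m_t$ with $\operatorname{supp}x_t\subseteq m_t\subseteq L_{\ge w}$. It is *exceptional* if $\alpha(\cdot\mid\theta)$ is nondegenerate for some $\theta\in L_w$ and

$$|L_{\ge w}|\le\kappa(K):=K+\lceil2\log_2K\rceil .$$

The sets $L_{\ge w}$ are nested, so the exceptional levels together contain at most $\kappa(K)$ states.

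**Lemma 2** (compare GT, Proposition 1). *Let $\Theta$ be finite. An outcome is an equilibrium outcome if and only if it is IC and all its levels are expressible.*

*Proof.* Take an equilibrium with outcome $\alpha$. The message $\{\theta\}$ secures $\underline v(\theta)$, so $\alpha$ is IC. By (i), a message sent at level $w$ has value $w$, is sent only at that level, and contains no state of a lower level. The vectors $x_m(\theta)=\mu_0(\theta)\sigma(m\mid\theta)$ and the lotteries $\tau(\cdot\mid m)$ of these messages show that $w$ is expressible.

Conversely, choose a splitting and messages for each level. A message chosen for level $w$ satisfies $\min_{\theta\in m_t}v_\alpha(\theta)=w$, so no message is chosen twice. Let S send $m_t$ with probability $x_t(\theta)/\mu_0(\theta)$. After $m_t$, let R hold the belief proportional to $x_t$ and play $\lambda_t$.

After any other message $m$, let R respond *skeptically*: she is certain of a state that minimizes $a$ on $m$, and she plays $\min_{\theta\in m}a(\theta)$. In state $\theta$, an available message of this kind pays at most $\underline v(\theta)\le v_\alpha(\theta)$. An available message $m_t$ of level $w$ pays $w\le v_\alpha(\theta)$. Hence (i) holds. Conditions (ii)–(iv) hold by construction, and the outcome is $\alpha$ by (3). ∎

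**Theorem 1.**

- (a) *Every equilibrium outcome is IC and pairwise obedient.*
- (b) *Let $\Theta$ be rich. An outcome agrees $\mu_0$-almost everywhere with an equilibrium outcome if and only if it is IC almost everywhere and pairwise obedient.*
- (c) *Let $\Theta$ be finite. An outcome is an equilibrium outcome if and only if it is IC, it is pairwise obedient, and its exceptional levels are expressible. In particular, the first two conditions suffice when there is no exceptional level.*

*Proof.* **Part (a).** The message $\{\theta\}$ again gives IC. Let $w(m)$ be the value of $\tau(\cdot\mid m)$. By (i), $w(m)=v_\alpha(\theta)$ for every message sent in state $\theta$. Define

$$\beta(p\mid\theta)=\sum_m\sigma(m\mid\theta)\,c_p(\tau(\cdot\mid m)).$$

Lemma 1 gives (1). Let $\pi$ be the distribution of the message. By (iii), the left side of (2) equals

$$\int_{\{w(m)\in B\}}c_p(\tau(\cdot\mid m))\,\big[u(j,q(\cdot\mid m))-u(j',q(\cdot\mid m))\big]\,d\pi(m).$$

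If the coefficient $c_p$ is positive, then R plays $j$ with positive probability after $m$. The bracket is then nonnegative by (ii).

**Part (b).** Necessity follows from (a). On the null set where $\alpha$ differs from an equilibrium outcome, take $\beta(p\mid\theta)=c_p(\alpha(\cdot\mid\theta))$.

For sufficiency, we must attach a different message to each recommendation $(w,p)$. There may be a continuum of levels, each with only a few states.

*Step 1: beliefs.* Draw $\theta$ from $\mu_0$ and then $p$ from $\beta(\cdot\mid\theta)$. Let $\rho$ be the law of $(v_\alpha(\theta),p)$, and let $\nu_{w,p}$ be a regular conditional law of $\theta$ given this pair. For $\rho$-almost every $(w,p)$,

$$p\in P(w),\qquad\nu_{w,p}(L_w)=1,\qquad p\subseteq BR(\nu_{w,p}), \tag{4}$$

where the last property follows from (2).

Let $\bar w$ be the essential supremum of $v_\alpha$. Choose a Borel set $\Gamma$ with $\rho(\Gamma)=1$ such that each $(w,p)\in\Gamma$ satisfies (4) and has either $w<\bar w$, or $w=\bar w$ and $\rho(\{(\bar w,p)\})>0$. In the second case $\mu_0(L_{\bar w})>0$, and $\nu_{\bar w,p}$ is absolutely continuous with respect to $\mu_0$, hence atomless.

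*Step 2: messages.* If $\mu_0(L_{\bar w})>0$, fix distinct states $y_p\in L_{\bar w}$ for $p\in P$. Let $G$ be the set of states $\theta$, other than the $y_p$, at which IC holds and $(v_\alpha(\theta),p)\in\Gamma$ whenever $\beta(p\mid\theta)>0$. Then $G$ is Borel and $\mu_0(G)=1$.

Let $w_n$ increase strictly to $\bar w$. Each set $G\cap\{v_\alpha>w_n\}$ has positive measure and is therefore uncountable. So we can choose distinct states $z_{n,p}\in G$ with $v_\alpha(z_{n,p})>w_n$. For $(w,p)\in\Gamma$, define

$$m(w,p)=\begin{cases}L_w\cup\{z_{n,p}\}&\text{if }w<\bar w,\text{ where }n\text{ is the first index with }w\le w_n,\\ L_{\bar w}\setminus\{y_p\}&\text{if }w=\bar w.\end{cases}$$

The minimum of $v_\alpha$ on $m(w,p)$ is $w$, and the added or deleted state identifies $p$. These messages are therefore distinct. None is a singleton, and $\nu_{w,p}(m(w,p))=1$.

*Step 3: strategies.* After $m(w,p)$, R believes $\nu_{w,p}$ and plays $\ell_p^w$. After all other messages she responds skeptically. Conditions (ii) and (iv) hold.

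In a state $\theta\in G$, S sends $m(v_\alpha(\theta),p)$ with probability $\beta(p\mid\theta)$. This is feasible, and it induces $\alpha(\cdot\mid\theta)$ by (1). It is optimal because $\theta\in m(w,p)$ implies $w\le v_\alpha(\theta)$, while a skeptical response pays at most $\underline v(\theta)\le v_\alpha(\theta)$.

A state $\theta\notin G$ is none of the $z_{n,p}$, so it belongs to $m(w,p)$ only if $w=v_\alpha(\theta)$. In such a state, S sends the best of these finitely many messages and $\{\theta\}$, breaking ties in a fixed order. This choice is Borel. It is optimal because no available message with a skeptical response pays more than $\{\theta\}$. Thus (i) holds in every state.

*Step 4: Bayes' rule.* Call $F\subseteq M$ measurable if both $\{(w,p)\in\Gamma:m(w,p)\in F\}$ and $\{\theta:\{\theta\}\in F\}$ are Borel. This defines a $\sigma$-algebra that contains every one-message set and makes $\sigma$, $\tau$, and $q$ Markov kernels. With probability one the message is $m(v_\alpha(\theta),p)$, so (iii) follows from the definition of $\nu_{w,p}$. The induced outcome equals $\alpha$ on $G$.

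**Part (c).** Necessity follows from (a) and Lemma 2. For sufficiency, by Lemma 2 it is enough to show that every nonexceptional level $w$ is expressible.

By (1) and (2), the nonzero vectors $x_p=(\mu_0(\theta)\beta(p\mid\theta))_{\theta\in L_w}$, with the lotteries $\ell_p^w$, form a splitting. If $\alpha$ is deterministic on $L_w$, this splitting has one term, and we assign it the message $L_w$. Otherwise $n:=|L_{\ge w}|\ge\kappa(K)+1$. We then replace the splitting by one whose terms have small supports, so that each term fits into many messages.

Fix $x_p$. Consider the vectors $x\in\mathbb R_+^{L_w}$ that have the same total mass as $x_p$ and the same differences $u(j,x)-u(1,x)$ for $j=2,\dots,K$. They form a polytope cut out of the orthant by $K$ equations. Each vertex has at most $K$ nonzero coordinates and has the same best replies as $x_p$. Writing every $x_p$ as a convex combination of vertices gives a splitting $(x_t,\lambda_t)$ with $|\operatorname{supp}x_t|\le K$ for all $t$.

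Every row of the matrix $x_t\lambda_t^\top$ is orthogonal to the nonzero vector $(v(j)-w)_{j\in J}$. These matrices thus lie in a space of dimension $|L_w|(K-1)\le n(K-1)$. By Carathéodory's theorem for cones, we can delete terms and rescale the remaining $x_t$ so that (3) holds with at most $n(K-1)$ terms.

The support of each remaining term has at least $2^{n-K}$ supersets inside $L_{\ge w}$. We claim that

$$2^{n-K}\ge n(K-1).$$

At $n=\kappa(K)+1$, the left side is at least $2K^2$. Since $K^2\le2^{K+1}$, we also have $n\le2K+2$, so the right side is at most $2K^2-2$. The claim follows for larger $n$ because $2^n/n$ is nondecreasing. Each term therefore has at least as many admissible messages as there are terms, and distinct messages can be assigned one at a time. ∎

For deterministic outcomes, Theorem 1 reduces to TZ's Theorem 1, read up to null sets in the rich case. That qualification is needed even there. If action $K$ is strictly dominated, reassigning a single state to it preserves IC and obedience, yet R never plays $K$.

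The first example shows what is lost by considering only deterministic outcomes.

**Example 1.** There are three states with prior $(\varepsilon,1-2\varepsilon,\varepsilon)$, and $v=(0,1,2)$. The weighted payoffs $\mu_0(\theta)u(j,\theta)$ are:

| | $\theta_1$ | $\theta_2$ | $\theta_3$ |
|---|---|---|---|
| $j=1$ | $0$ | $0$ | $0$ |
| $j=2$ | $3$ | $-6$ | $2$ |
| $j=3$ | $0$ | $-2$ | $1$ |

Action 1 is uniquely optimal on every set of states containing $\theta_2$, and action 2 on every other nonempty set. Deterministic equilibrium outcomes thus pay S at most $2\varepsilon$.

Now recommend $\{2\}$ in $\theta_1$, $\{1,3\}$ in $\theta_3$, and each with probability one half in $\theta_2$, all at level $w=1$. R's weighted payoffs after the two recommendations are $(0,0,-1)$ and $(0,-1,0)$. The outcome is IC and pairwise obedient, and the messages $\{\theta_1,\theta_2\}$ and $\{\theta_2,\theta_3\}$ express its only level. It is an equilibrium outcome that pays S exactly 1.

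The second example shows how messages can run out.

**Example 2.** There are two equally likely states, and $v=(0,1,2)$. Let $u(1,\cdot)=(1,-2)$, $u(2,\cdot)=(-2,1)$, and $u(3,\cdot)=(0,0)$. Split the prior into beliefs that give the second state probability $1/3$ and $2/3$. Let R play $\ell^{3/2}_{\{1,3\}}$ at the first belief and $\ell^{3/2}_{\{2,3\}}$ at the second.

This outcome is IC and pairwise obedient. In an equilibrium inducing it, both states would have to send $\Theta$, since a singleton pays at most 1. R's action would then be independent of the state, which it is not.

### 3.2. The Exceptional Levels

We now show that $\kappa(K)$ has the right size and that expressibility is hard to check.

The *nonnegative rank* of a nonnegative matrix is the least number of nonnegative real rank-one matrices that sum to it. Given a nonnegative rational matrix and an integer $r$, deciding whether the nonnegative rank is at most $r$ is NP-hard (Vavasis, 2009) and $\exists\mathbb R$-complete (Shitov, 2016). The latter means polynomial-time equivalent to deciding whether a system of polynomial inequalities has a real solution. Such a system, with $s$ integer polynomials of degree at most $d$ in $n$ variables, can be decided in time $(sd)^{O(n)}$ times a polynomial in the bit length of its coefficients (Renegar, 1992).

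**Theorem 2.**

- (a) *For every $K\ge5$, there is a game with $K$ actions and $\kappa(K)-6$ states, and an IC, pairwise obedient outcome, nondeterministic only at its lowest level, that is not an equilibrium outcome. Hence Theorem 1(c) fails if $\kappa(K)$ is replaced by $\kappa(K)-7$.*
- (b) *For finite games and outcomes with rational data, deciding whether an outcome is an equilibrium outcome takes time $f(K)$ times a fixed polynomial in the input size, for some function $f$.*
- (c) *When $K$ is part of the input, this problem is NP-hard and $\exists\mathbb R$-complete, even for IC and pairwise obedient outcomes.*

*Proof.* **Part (a).** Let $v(j)=j$. Divide $\{2,\dots,K\}$ into a lower block $I$ and an upper block $H$ whose sizes differ by at most one. Both have at least two elements, and

$$|I||H|=\lfloor(K-1)^2/4\rfloor\ge K^2/8.$$

Put $w=\max I+\tfrac12$. Let $k\mapsto k^+$ be the cyclic shift within each block. Define

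$$E=\Big\{y\in\mathbb R^{I\cup H}:\sum_{i\in I}y_i=\sum_{j\in H}y_j=1\Big\},\qquad Y=\{y\in E:y\ge0\}.$$

The affine space $E$ has dimension $K-3$.

We need a simplex in $E$ that contains $Y$ in its interior and whose vertices all satisfy $\min_Iy_i<\min_Hy_j$. Start with any simplex containing $Y$ in its interior. Perturb it so that no vertex has uniform $I$-coordinates. Then dilate the $I$-coordinates about the uniform vector by a large factor, leaving the $H$-coordinates fixed. The image of $Y$ contains $Y$, so $Y$ remains in the interior. At each vertex, $\min_Iy_i$ tends to $-\infty$ as the factor grows, as required.

Let $L$ be a set of $K-2$ states, one for each vertex $y^\theta$. On $L$, set $u(1,\theta)=0$ and $u(k,\theta)=-y_k^\theta$ for $k\in I\cup H$. A belief on $L$ is determined by its mean in $E$. For $i\in I$ and $j\in H$, let $\nu_{ij}$ be the belief whose mean is the sum of unit vectors $e_{i^+}+e_{j^+}$. This belief has full support on $L$. Under it, actions $i^+$ and $j^+$ pay R $-1$ and all others pay 0, so $i$ and $j$ are both best replies.

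Give $L$ probability one half, and make the joint distribution of states and actions on $L$ proportional to $\sum_{i,j}\nu_{ij}\otimes\ell^w_{\{i,j\}}$. Spread the remaining probability over $c=\lceil2\log_2K\rceil-4\ge1$ further states, in which action $K$ is uniquely optimal and is played. There are $\kappa(K)-6$ states in all. The resulting outcome $\alpha$ is pairwise obedient by construction. It is IC because no action in $H$ is optimal in any state of $L$.

Consider any splitting $(x_t,\lambda_t)$ of level $w$, and let $y^t\in E$ be the mean of the belief proportional to $x_t$. Fix $i\in I$ and $k\in(\{1\}\cup I)\setminus\{i^+\}$. Actions $i$ and $k$ tie under every $\nu_{ij}$, so (3) gives

$$0=\sum_t\lambda_t(i)\big[u(i,x_t)-u(k,x_t)\big].$$

Every summand is nonnegative. If $\lambda_t(i)>0$, then all these actions $k$ tie with action 1 under $x_t$, and so the $I$-coordinates of $y^t$ equal $e_{i^+}$. In the same way, $\lambda_t(j)>0$ for $j\in H$ forces the $H$-coordinates to equal $e_{j^+}$.

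The lottery $\lambda_t$ has value $w$ and, by (3), does not use action 1. It therefore uses exactly one $i\in I$ and exactly one $j\in H$, and $x_t$ is proportional to $\nu_{ij}$. Moreover, every pair $(i,j)$ occurs. Indeed, $\sum_{\theta\in L}\mu_0(\theta)\alpha(i\mid\theta)y^\theta_{j^+}$ is positive, and only terms with the pair $(i,j)$ contribute to this sum.

The splitting thus has at least $K^2/8$ terms, each with support $L$. Only $2^c<K^2/8$ messages contain $L$. Level $w$ is not expressible, and Lemma 2 completes the argument.

**Part (b).** IC and pairwise obedience can be checked by linear programming. By Theorem 1(c), it remains to check at most $\kappa(K)$ exceptional levels.

For such a level $w$, introduce for each $m\subseteq L_{\ge w}$ a vector $x_m\ge0$ on $m\cap L_w$, possibly zero, and a lottery $\lambda_m$ of value $w$. The level is expressible exactly when these can be chosen to satisfy (3) and

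$$\lambda_m(j)\big[u(j,x_m)-u(j',x_m)\big]\ge0\qquad\text{for all }m,j,j'.$$

This is a quadratic system whose numbers of variables and constraints are bounded in terms of $K$. Renegar's bound applies.

**Part (c).** By Carathéodory's theorem, a splitting with assigned messages can be reduced to at most $K|\Theta|$ terms, keeping the messages of the surviving terms. Encoding those messages by zero-one variables turns Lemma 2 into an existential formula of polynomial size. So the problem lies in $\exists\mathbb R$.

For hardness, take a nonnegative rational matrix and a positive integer $r$ no larger than its number of rows. Choose $c$ with $r<2^c\le2r$, and append an identity block of order $2^c-r$ along the diagonal. Nonnegative rank is additive over diagonal blocks, because each nonnegative rank-one summand lies within one block. It thus suffices to decide whether the resulting $n\times d$ matrix $A$ has nonnegative rank at most $2^c$. Note that $A\ne0$ and $n\ge2$.

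Let $T=\mathrm{Id}+\mathbf 1\mathbf 1^\top$ be of order $n$, so that $T^{-1}=\mathrm{Id}-\mathbf 1\mathbf 1^\top/(n+1)$. The states are $L=\{1,\dots,n\}$ and $c$ further states. Name each action by S's payoff from it. There are *ordinary* actions $\pm1,\dots,\pm d$ and *penalties* $-d-1,\dots,-d-n$. For $\theta\in L$, ordinary actions pay R zero, and

$$u(-d-k,\theta)=\frac1{n+1}-\mathbb 1(\theta=k).$$

Thus $u(-d-k,x)=-(T^{-1}x)_k$ for $x\in\mathbb R_+^L$. An ordinary action is a best reply to $x$ exactly when $x=Tz$ for some $z\ge0$. Every such nonzero $x$ has full support on $L$.

The $c$ further states share probability one half equally. In them, action $d$ is uniquely optimal and is played. On $L$, only ordinary actions are played, with

$$\mu_0(\theta)\alpha(b\mid\theta)=\mu_0(\theta)\alpha(-b\mid\theta)=\xi\,(TA)_{\theta b}\qquad(b=1,\dots,d),$$

where $\xi>0$ makes $\mu_0(L)=1/2$. Then $L=L_0$. The outcome is IC because R chooses a penalty whenever she knows a state in $L$. It is pairwise obedient through the pairs $\{-b,b\}$.

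Level $d$ is clearly expressible. Every term of a splitting of level 0 has support $L$, and exactly $2^c$ messages contain $L$. By Lemma 2, $\alpha$ is an equilibrium outcome if and only if level 0 has a splitting with at most $2^c$ terms.

Such a splitting, with $x_t=Tz_t$, gives the nonnegative factorization $\xi A_{\theta b}=\sum_tz_t(\theta)\lambda_t(b)$. Conversely, suppose $A=\sum_tz_th_t^\top$ with at most $2^c$ nonzero terms, where $z_t,h_t\ge0$ and each $h_t$ sums to one. Then $x_t=2\xi Tz_t$ and $\lambda_t(\pm b)=h_t(b)/2$ form such a splitting. ∎

## 4. Value of Commitment

The *commitment payoff* $V^*$ is the maximum of $V_\psi$ over obedient outcomes $\psi$, and a maximizer is a *commitment outcome* (Kamenica and Gentzkow, 2011). Adding IC to this program does not give S's best equilibrium payoff, because IC bounds only his average payoff in each state. The relevant constraint bounds every action played.

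Extending a term that Shishkin, Titova, and Zhang (2026) use for partitions, call $\psi$ *revelation-proof* if $\psi(j\mid\theta)=0$ whenever $j<a(\theta)$. Define

$$V^{RP}=\max\{V_\psi:\psi\text{ is obedient and revelation-proof}\},\qquad\underline V=\int\underline v\,d\mu_0.$$

Modulo null sets, the feasible set of this linear program is a convex, weak\* compact subset of $L^\infty(\mu_0)^K$. It contains the outcome $\varphi$ that plays $a(\theta)$ in state $\theta$. The objective is weak\* continuous, so the maximum is attained.

**Theorem 3.**

- (a) *S's ex-ante payoff in every equilibrium lies in $[\underline V,V^{RP}]$.*
- (b) *If $\Theta$ is rich, every number in this interval is the payoff of an equilibrium outcome that is deterministic almost everywhere. Thus S's gain from commitment over his best equilibrium is exactly $V^*-V^{RP}$. It is zero if and only if some commitment outcome is revelation-proof.*

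*Proof.* **Part (a).** IC gives the lower bound. For an equilibrium outcome $\alpha$, take $\beta$ from Theorem 1(a) and put

$$\psi(j\mid\theta)=\sum_{p:\,\max p=j}\beta(p\mid\theta).$$

This outcome is obedient by (2). Whenever $\beta(p\mid\theta)>0$, we have $v(\max p)\ge v_\alpha(\theta)\ge\underline v(\theta)$. Hence $\psi$ is revelation-proof, and $V_\alpha\le V_\psi\le V^{RP}$.

**Part (b).** By convexity, each number in the interval equals $V_\psi$ for an obedient, revelation-proof $\psi$. We use the theorem of Dvoretzky, Wald, and Wolfowitz (1951). Given a finite atomless measure $\mu$ and finitely many bounded measurable functions $g$, it replaces any measurable randomized choice $\psi$ from a finite set by a deterministic one with the same integrals $\int g(\theta)\psi(j\mid\theta)\,d\mu$ for all $g$ and $j$.

Apply it separately on each set $\{a=k\}$, with choices $\{k,\dots,K\}$ and functions $1,u(1,\cdot),\dots,u(K,\cdot)$. The resulting outcome is deterministic, IC, and obedient, and it pays $V_\psi$. Theorem 1(b) implements it almost everywhere. ∎

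When $\Theta$ is finite, $V^{RP}$ need not be attained. TZ's Proposition 4 shows that the loss is small when $K=2$ and every state has small probability. To treat any $K$, put

$$\gamma=\max_\theta\mu_0(\theta),\qquad D=\max_{j,j',\theta}|u(j,\theta)-u(j',\theta)|,\qquad\eta=\min_{j'<j}O_{jj'}(\varphi).$$

Note that $\eta>0$ exactly when every action $j\ge2$ equals $a(\theta)$ for some $\theta$.

**Proposition 1.** *If $\Theta$ is finite and $\eta>0$, some deterministic equilibrium outcome $\alpha$ satisfies*

$$V_\alpha\ge V^{RP}-\binom K2\frac{D\gamma}{\eta}\,\big(v(K)-v(1)\big).$$

*Proof.* Let $\varepsilon=\binom K2D\gamma/\eta$. If $\varepsilon\ge1$, take $\alpha=\varphi$. Otherwise, consider the polytope of revelation-proof outcomes with $O_{jj'}\ge\varepsilon\eta$ for all $j'<j$. It contains $(1-\varepsilon)\psi+\varepsilon\varphi$, where $\psi$ attains $V^{RP}$. A vertex that maximizes S's payoff therefore meets the stated bound.

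This vertex has at most $|\Theta|+\binom K2$ positive coordinates, so it randomizes in at most $\binom K2$ states. In each of them, move all probability to the highest action in the support. S's payoff does not fall, and each $O_{jj'}$ falls by at most $\binom K2D\gamma=\varepsilon\eta$.

On the set of states now assigned to $j$, R weakly prefers $j$ to every lower action. If this set is nonempty, her highest best reply on it is thus at least $j$. Assign the set to that reply. The outcome obtained is deterministic, IC, and obedient, and S's payoff has again not fallen. Theorem 1(c) applies. ∎

Small atoms alone do not suffice once $K=3$. Take $2n$ equally likely states, with $\delta(\theta)=1$ in half of them and $\delta(\theta)=-\sqrt2$ in the rest. Let $u(\cdot,\theta)=(-\delta(\theta),\delta(\theta),0)$ and $v=(0,1,10)$. Recommending action 3 in the first half, and with probability $1/\sqrt2$ in the second, shows that $V^{RP}>8$.

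At a level $w>1$, however, every $p\in P(w)$ contains action 3, so (2) forces $\sum_{\theta\in L_w}\delta(\theta)=0$. This is impossible because $\sqrt2$ is irrational. For every $n$, each equilibrium therefore pays S at most 1.

## 5. A Model with a Stochastic Message Mapping

In TZ's game with a stochastic message mapping (SMM), $\Theta$ is finite and $[0,1]$ is partitioned into Borel sets $X^\theta$ of measure $\mu_0(\theta)$. In state $\theta$, S sees a label drawn uniformly from $X^\theta$ and may send any Borel subset of $[0,1]$ containing it. This is the rich game on $[0,1]$ in which $u$ is constant on each $X^\theta$, with outcomes averaged over each $X^\theta$.

**Theorem 4.** *An outcome $\alpha$ is an equilibrium outcome of the SMM game if and only if there are numbers $\zeta(k,p\mid\theta)\ge0$, for $k\in J$ and $p\in P(v(k))$, that vanish when $k<a(\theta)$ and satisfy*

$$\alpha(\cdot\mid\theta)=\sum_{k,p}\zeta(k,p\mid\theta)\,\ell_p^{v(k)}\qquad\text{for all }\theta,$$

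$$\sum_\theta\mu_0(\theta)\,\zeta(k,p\mid\theta)\big(u(j,\theta)-u(j',\theta)\big)\ge0\qquad\text{for all }k,\ p,\ j\in p,\ j'\in J.$$

*Proof.* (⟹) Apply Theorem 1(a) on $[0,1]$. Each label has a payoff $w$ and draws a recommendation $p\in P(w)$. If $w=v(k)$, record the recommendation as $(k,p)$.

If $v(k)<w<v(k+1)$, then $\ell_p^w$ is a convex combination of the two lotteries on $p$ with values $v(k)$ and $v(k+1)$. Each has the form $\ell_{p'}^{v(k')}$ with $k'\in\{k,k+1\}$ and $p'\subseteq p$. Record these two pairs $(k',p')$ with the corresponding weights.

In both cases IC gives $k\ge a(\theta)$. The weights depend only on $(w,p)$, so (2) implies that R obeys the recorded recommendations. Averaging over $X^\theta$ gives $\zeta$.

(⟸) Divide $X^\theta$ into Borel pieces of measure $\mu_0(\theta)\zeta(k,p\mid\theta)$, using the empty set when this number is zero. Let $W_{k,p}$ be the union over $\theta$ of the pieces indexed by $(k,p)$. S sends the set $W_{k,p}$ that contains his label. R then plays $\ell_p^{v(k)}$, which is optimal by the displayed inequalities, and she responds skeptically to other messages.

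The sets $W_{k,p}$ are disjoint, so every deviation meets a skeptical response. It pays at most $\underline v(\theta)\le v(k)$. ∎

TZ's Theorem 3, in the October 2025 version, states that IC and obedience suffice in the SMM game. Its proof compares the payoff from deviating with $v_\alpha(\theta)$. But S knows his label when he deviates, and his payoff at that label can be below $v_\alpha(\theta)$. GT draw the same timing distinction when comparing this game with informed information design. The next example shows that TZ's Theorem 3 and Corollary 1 do not hold as stated.

**Example 3.** Let $\Theta=\{\theta_1,\theta_2\}$, $\mu_0(\theta_2)=2/5$, and $v=(0,4,5,6)$. Let

$$u(\cdot,\theta_1)=(0,-1,-6,-3),\qquad u(\cdot,\theta_2)=(0,3,6,5).$$

As the probability $\mu$ of $\theta_2$ rises, R's best reply runs through $1,2,4,3$, switching at $1/4$, $1/2$, and $3/4$.

Let $\alpha$ play actions 2 and 4 with probabilities $(1/2,1/2)$ in $\theta_1$ and $(1/4,3/4)$ in $\theta_2$. The two posteriors are $1/4$ and $1/2$, so $\alpha$ is obedient. S's interim payoffs are $5\ge0$ and $11/2\ge5$, so $\alpha$ is IC. His ex-ante payoff is $26/5$. Since his payoff at belief $\mu$ never exceeds $2+8\mu$, $\alpha$ is a commitment outcome.

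An obedient, revelation-proof outcome, on $\Theta$ or on the labels, gives action 2 probability zero. It uses actions 3 and 4 only at posteriors of at least $1/2$, hence with total probability at most $4/5$. By Theorem 3(a), no equilibrium of the SMM game pays S more than $24/5$. So $\alpha$ is not an equilibrium outcome.

## 6. Conclusion

A sender without commitment randomizes only among messages that pay him equally, and pairwise obedience expresses this restriction in linear terms. Together with IC, it determines the equilibrium outcomes up to null sets when the prior is atomless. In finite games the only further obstacle is a shortage of messages among the sender's best-paid states, at most $K+\lceil2\log_2K\rceil$ of them. That obstacle makes the general recognition problem $\exists\mathbb R$-complete. We have located its threshold within an additive constant, and the exact value remains open.

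## References

Ali, S. N., A. Kleiner, and K. Zhang (2024). "From Design to Disclosure." arXiv:2411.03608.

Chakraborty, A., and R. Harbaugh (2010). "Persuasion by Cheap Talk." *American Economic Review* 100, 2361–2382.

Dvoretzky, A., A. Wald, and J. Wolfowitz (1951). "Elimination of Randomization in Certain Statistical Decision Procedures and Zero-Sum Two-Person Games." *Annals of Mathematical Statistics* 22, 1–21.

Forges, F., and F. Koessler (2008). "Long Persuasion Games." *Journal of Economic Theory* 143, 1–35.

Gieczewski, G., and M. Titova (2026). "Coalition-Proof Disclosure." arXiv:2610.15087.

Grossman, S. J. (1981). "The Informational Role of Warranties and Private Disclosure about Product Quality." *Journal of Law and Economics* 24, 461–483.

Kamenica, E., and M. Gentzkow (2011). "Bayesian Persuasion." *American Economic Review* 101, 2590–2615.

Lipnowski, E., and D. Ravid (2020). "Cheap Talk with Transparent Motives." *Econometrica* 88, 1631–1660.

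Milgrom, P. (1981). "Good News and Bad News: Representation Theorems and Applications." *Bell Journal of Economics* 12, 380–391.

Milgrom, P., and J. Roberts (1986). "Relying on the Information of Interested Parties." *RAND Journal of Economics* 17, 18–32.

Renegar, J. (1992). "On the Computational Complexity and Geometry of the First-Order Theory of the Reals, Part I." *Journal of Symbolic Computation* 13, 255–299.

Shishkin, D., M. Titova, and K. Zhang (2026). "Withholding Verifiable Information." arXiv:2206.09918, version of December 2026.

Shitov, Y. (2016). "A Universality Theorem for Nonnegative Matrix Factorizations." arXiv:1606.09068.

Titova, M., and K. Zhang (2025). "Persuasion with Verifiable Information." arXiv:2510.08251.

Vavasis, S. A. (2009). "On the Complexity of Nonnegative Matrix Factorization." *SIAM Journal on Optimization* 20, 1364–1377.

Whitmeyer, M., and K. Zhang (2026). "Mediated Disclosure." arXiv:2610.36490.
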